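\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sign}}
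\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Resolution-independent recovery of gradient-sparse signals]{The price of resolution-independent recovery for gradient-sparse signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal with $s$ nonzero edge differences on a connected graph with $p$ vertices can be recovered from $n \asymp s\log(ep/s)$ linear measurements, whatever the graph. We ask whether this many measurements allow every signal to be recovered as accurately, in $\ell_1$, as by its best gradient-sparse approximation. Here the graph matters. On lattices of dimension two and higher, a constant approximation factor is attainable. On the 1-D line, the best factor over all linear designs and all decoders has exact order $\sqrt{\log(ep/s)}$, and no graph is worse. Both rates are attained by correlated Gaussian designs and an iterative algorithm, whereas i.i.d.\ Gaussian designs lose a factor of at least order $\sqrt{p/n}$. The lower bound comes from a martingale inequality that holds in every finite-dimensional normed space.
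\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph on $p$ vertices, with discrete gradient $\nabla$. A signal $\x_* \in \R^p$ on its vertices is measured as
\[\y=\A\x_*+\e \in \R^n.\]
For an integer $1 \leq s \leq p$, write
\[\Sigma_s=\{\bu \in \R^p:\|\nabla \bu\|_0 \leq s\}, \qquad L=\log(ep/s).\]
Xu and Fan \cite{XF19} introduced the algorithm ITALE for this problem, and showed that its number of measurements does not depend on the structure of $G$. If $G$ has bounded degree and $\A$ has $n \gtrsim sL$ rows with i.i.d.\ $\N(0,1/n)$ entries, then up to discretization error, a suitable iterate satisfies
\begin{equation}\label{eq:XF}
\|\hat{\x}-\x_*\|_2 \lesssim \min_{\bu \in \Sigma_s}\Big(\|\x_*-\bu\|_2+\frac{\|\x_*-\bu\|_1}{\sqrt{s}}\Big)+\|\e\|_2
\end{equation}
for all $\x_*$ at once. The line and the 2-D lattice are thus equally easy for ITALE, although they differ greatly for total-variation minimization \cite{NW13,CX15,GMS22}.

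The bound (\ref{eq:XF}) has a weakness when $\x_*$ is not exactly piecewise constant. Fix $s$, and let $\x_*$ sample a linear ramp on a finer and finer grid. The $\ell_1$ term then grows like $p$, while $\|\x_*\|_2$ grows like $\sqrt{p}$, so the bound is eventually met by $\hat{\x}=\0$. To be independent of the resolution, a bound should use the same $\ell_q$ norm on both sides. For $q \in (1,2]$ this requires $n \gtrsim p^{2-2/q}$, even for approximation by a single spike \cite{CDD09}. We therefore take $q=1$, and set
\[\sigma_s(\x)=\min_{\bu \in \Sigma_s}\|\x-\bu\|_1.\]
Let $\Lambda_G(s,n)$ be the infimum of all $\Lambda \geq 0$ for which some matrix $\A \in \R^{n \times p}$ and some decoder $\Delta:\R^n \to \R^p$ satisfy
\begin{equation}\label{eq:IO}
\|\Delta(\A\x)-\x\|_1 \leq \Lambda\,\sigma_s(\x) \quad \text{for every } \x \in \R^p.
\end{equation}
For ordinary sparsity, the analogous factor is bounded as soon as $n \gtrsim sL$ \cite{CRT06,CDD09}. Is the same true for gradient-sparsity, on every graph?

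We show that it is not, and we determine the worst-case loss. If $n=\beta sL$ with $\beta$ of constant order and sufficiently large, then
\begin{equation}\label{eq:main}
1+\Lambda_G(s,n)\;\begin{cases}
\asymp \sqrt{\log(ep/s)} & \text{on the 1-D line, for } s \geq 3,\\
\asymp 1 & \text{on dyadic lattices of any dimension } d \geq 2,\\
\lesssim \sqrt{\log(ep/s)} & \text{on every connected graph.}
\end{cases}
\end{equation}
The factor is also bounded on graphs with bounded effective resistances, such as expanders. The lower bound in (\ref{eq:main}) places no restriction on the design or the decoder, so the line is intrinsically harder than the plane. The upper bounds need correlated designs: with i.i.d.\ Gaussian entries, every decoder has $1+\Lambda \gtrsim \sqrt{p/n}$.

The main step is an inequality for martingales. In a Euclidean unit ball, a martingale with $J$ steps has a step of size at most $J^{-1/2}$ in mean square. Analogous bounds for other norms require uniform convexity \cite{Pis75}, and fail in $\ell_\infty^n$. We prove that the rate $J^{-1/2}$ holds for \emph{every} norm on $\R^n$, if the size of a step is measured by the scale at which its distribution has entropy proportional to $n$.

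Our results relate to earlier work as follows.
\begin{itemize}
\item The closest work is that of Indyk and Price \cite{IP11} on sparse recovery of nonnegative images under Earth Mover Distance. They combined a pyramid of block sums with model-based recovery \cite{BCDH10}, and obtained a uniform guarantee with factor $O(\sqrt{L})$ from $O(sL)$ measurements, without a matching lower bound. On the line, $\|\x\|_1$ is the Earth Mover norm of the signed jumps of $\x$. Our upper bound there is a signed counterpart of theirs, and we borrow their pyramid.
\item Known lower bounds for general designs use packing or doubling dimension \cite{FPRU10,BIPRW16}. The doubling dimension of $\Sigma_s$ is $O(sL)$ on every graph, so it does not detect the difference in (\ref{eq:main}). The lower bounds of \cite{IR13} for tree-sparsity concern matrices with an $\ell_1$ restricted isometry property.
\item Randomized histogram sketches \cite{GGIKMS02} succeed with high probability for each fixed signal. In (\ref{eq:IO}), as in \cite{XF19}, a single matrix must serve all signals.
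\end{itemize}

\section{Model and algorithm}\label{sec:model}

Throughout, $C,c>0$ and the constants in $\lesssim$ are universal unless stated otherwise, and $\beta=n/(sL)$. Our designs have the form
\[\A=\bG\bP,\]
where $\bP$ is deterministic and $\bG$ has $n$ rows with i.i.d.\ $\N(0,1/n)$ entries. Each choice of $\bP$ comes with a model $\U \subseteq \R^p$, a finite union of subspaces in which the estimate is sought. For $Q \subseteq V$, write $\x(Q)=\sum_{i \in Q}x_i$.

\smallskip
\emph{The path design}, for any $G$. Order $V$ by a depth-first search of a spanning tree, as in \cite{PSST18}. For each $j=0,\ldots,\lceil \log_2(p/s)\rceil$, cut this list into consecutive cells of length $2^j$, of which the last may be shorter. Let $\bP\x$ list $\x(Q)$ over all cells of all levels. Let $\U$ consist of the signals that change value at most $2s$ times along the list.

\smallskip
\emph{The lattice design}, for the nearest-neighbor graph on $\{1,\ldots,N\}^d$, where $d \geq 2$ and $N$ is a power of 2. The cells are the dyadic cubes. The root $V$ has weight $\omega_V=1$, and any other cube $Q$ of side $2^j$ has weight $\omega_Q=1/(j+1)$. Let $\bP\x=(\omega_Q\,\x(Q))_Q$. Call $(t_Q)_Q$ an extension of $\bu$ if $t_{\{i\}}=u_i$ for all $i$, and define its cost as
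\[\sum_{Q \neq V}\omega_Q^{-2}\,\1\{t_Q \neq t_{Q'}\},\]
where $Q'$ is the parent of $Q$. Let $\U$ consist of the signals with an extension of cost at most $24s$.

\smallskip
\emph{The resistance design}, for any $G$. Let $\bP\x=((\nabla^\dagger)^\T\x,\ \x(V))$ and $\U=\Sigma_s$. Each row of $\A$ is then a Gaussian free field plus a random constant.

\smallskip
We fit the data by $\bu+\z$, where $\bu \in \U$ is the estimate and $\z$ absorbs the approximation error. For a parameter $\theta>0$ specified below, the fit is scored by
\[\Phi(\bu,\z)=\theta\|\z\|_1+\|\y-\A(\bu+\z)\|_2.\]

For the first two designs, Algorithm \ref{alg} finds a pair with a small score. Scale the signal so that $\|\x_*\|_\infty \leq 1$. As in ITALE, fix a grid $\delta\Z$, where we take $1/\delta$ to be an integer. Define
\[\mathcal{M}_\tau=\big\{(\bu,\z) \in (\delta\Z)^p \times (\delta\Z)^p:\ \bu \in \U,\ \|\bu\|_\infty \leq 1,\ \|\z\|_1 \leq \tau\big\}.\]
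The algorithm runs projected gradient descent \cite{Blu11} in the coordinates $\bP\x$, once for each value of $\tau$.

\begin{algorithm}[t]
\caption{Projected descent on cell sums}\label{alg}
\begin{algorithmic}[1]
\FOR{$\tau=\delta,2\delta,4\delta,\ldots$ with $\tau \leq 4p$}
\STATE{$(\bu_0,\z_0) \gets (\0,\0)$}
\FOR{$k=0,\ldots,k_*-1$, where $k_*=\lceil \log_2(1/\delta)\rceil$}
\STATE{$\ba_{k+1} \gets \bP(\bu_k+\z_k)-\bG^\T(\A(\bu_k+\z_k)-\y)$}
\STATE{$(\bu_{k+1},\z_{k+1}) \gets \argmin_{(\bu,\z) \in \mathcal{M}_\tau}\|\bP(\bu+\z)-\ba_{k+1}\|_2^2$}
\ENDFOR
\STATE{Store $(\bu_{k_*},\z_{k_*})$}
\ENDFOR
\ENSURE{$\hat{\x}=\bu$, for the stored pair $(\bu,\z)$ with smallest $\Phi(\bu,\z)$}
\end{algorithmic}
\end{algorithm}

Line 5 can be solved exactly by dynamic programming, because its objective is a sum over cells $Q$ of functions of $(\bu+\z)(Q)$. For each $Q$, tabulate the least contribution of $Q$ and its descendants, given $(\bu+\z)(Q)$, $\sum_{i \in Q}|z_i|$, and the following data.
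\begin{itemize}
\item For the path design: the first value, last value, and number of changes of $\bu$ in $Q$.
\item For the lattice design: the value $t_Q$ and the cost incurred below $Q$. We may take $t_Q \in \delta\Z \cap [-1,1]$, since rounding and clipping an extension cannot increase its cost.
\end{itemize}
Each table has size polynomial in $p$ and $1/\delta$, and is computed by merging the children one at a time. The top-level cells of the path design are merged in the same way. Algorithm \ref{alg} therefore uses a number of arithmetic operations polynomial in $n$, $p$ and $1/\delta$.

\section{Recovery guarantees}\label{sec:theory}

\subsection{Admissible designs}

The following condition asks that a bounded vector correlated with the signs of any model difference can be written as $\bP^\T\bc$ with $\bc$ short.

\begin{definition}\label{def:adm}
Fix a sufficiently large universal constant $C_0$, and let $\Omega \geq 1$. The pair $(\bP,\U)$ is {\bf $\Omega$-admissible} if $\U \supseteq \Sigma_s$ is a finite union of subspaces and:
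\begin{enumerate}
\item[(i)] Every column of $\bP$ has $\ell_2$ norm at most $\Omega$.
\item[(ii)] $\U$ is covered by at most $e^{C_0sL}$ subspaces of dimension at most $C_0s$.
\item[(iii)] For every $\bv \in \U-\U$, there is a vector $\bc$ with
\[\|\bc\|_2 \leq C_0\sqrt{s}, \qquad \|\bP^\T\bc\|_\infty \leq 1, \qquad \langle \bP^\T\bc,\bv\rangle \geq \|\bv\|_1/4.\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:designs}
The path, lattice and resistance designs are admissible with $\Omega^2=2L$, $\Omega^2=3$ and $\Omega^2=1+R_G$ respectively. Here $R_G$ is the largest effective resistance between two vertices of $G$.
\end{proposition}

Admissibility yields a substitute for the cut-restricted isometry property of \cite{XF19}.

\begin{proposition}\label{prop:RIP}
There is a universal constant $C_1$ with the following property. Let $(\bP,\U)$ be $\Omega$-admissible, suppose $\beta \geq C_1$, and set
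\[\theta=\frac{1}{\sqrt{s}}\Big(1+\frac{C_1\Omega}{\sqrt{\beta}}\Big).\]
With probability at least $1-2e^{-cn}$, for all $\bv \in \U+\U+\U+\U$ and $\w \in \R^p$,
\begin{equation}\label{eq:RIP}
\Big|\|\A(\bv+\w)\|_2-\|\bP(\bv+\w)\|_2\Big| \leq \frac{1}{24}\max\big(\|\bP(\bv+\w)\|_2,\ \theta\|\w\|_1\big).
\end{equation}
\end{proposition}

Both propositions are proved in Appendix \ref{app:designs}.

\subsection{Recovery error bounds}

\begin{theorem}\label{thm:upper}
In the setting of Proposition \ref{prop:RIP}, suppose that (\ref{eq:RIP}) holds. Then for all $\x_*$, $\e$, and $(\bu,\z) \in \U \times \R^p$,
\begin{equation}\label{eq:stable}
\|\bu-\x_*\|_1 \leq C\sqrt{s}\,\big(\Phi(\bu,\z)+\theta\sigma_s(\x_*)+\|\e\|_2\big).
\end{equation}
Consequently, for $\beta \geq C_1$, every connected graph satisfies
\[\Lambda_G(s,n) \leq C\Big(1+\sqrt{\min(L,R_G)/\beta}\Big),\]
and the lattices of Section \ref{sec:model} satisfy $\Lambda_G(s,n) \leq C$.
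\end{theorem}

\begin{proof}
Let $\bu_* \in \Sigma_s$ attain $\sigma_s(\x_*)$, and put $\z_*=\x_*-\bu_*$, so that $\Phi(\bu_*,\z_*)=\theta\sigma_s(\x_*)+\|\e\|_2$. Set $\bv=\bu-\bu_*$ and $\w=\z-\z_*$. By (\ref{eq:RIP}) and the triangle inequality,
\[\|\bP(\bv+\w)\|_2 \leq 2\|\A(\bv+\w)\|_2+\theta\|\w\|_1 \leq 2\big(\Phi(\bu,\z)+\Phi(\bu_*,\z_*)\big).\]
With $\bc$ as in Definition \ref{def:adm},
\[\|\bv\|_1/4 \leq \langle \bc,\bP(\bv+\w)\rangle-\langle \bP^\T\bc,\w\rangle \leq C_0\sqrt{s}\,\|\bP(\bv+\w)\|_2+\|\w\|_1.\]
Since $\theta\sqrt{s} \geq 1$, these bounds give (\ref{eq:stable}).

Now let the decoder return $\bu$ for a minimizer $(\bu,\z)$ of $\Phi$ over $\U \times \R^p$. A minimizer exists, since $\min_\z\Phi(\bu,\z)$ is a norm of $\y-\A\bu$ and $\U$ is a finite union of subspaces. When $\e=\0$, its score is at most $\theta\sigma_s(\x_*)$, so (\ref{eq:IO}) holds with $\Lambda \lesssim \theta\sqrt{s}$. Proposition \ref{prop:designs} gives the stated bounds.
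\end{proof}

Algorithm \ref{alg} attains the same accuracy without knowledge of $\sigma_s(\x_*)$ or $\|\e\|_2$. The proof is in Appendix \ref{app:alg}.

\begin{theorem}\label{thm:alg}
For the path or lattice design with $\beta \geq C_1$, suppose that (\ref{eq:RIP}) holds. Then for all $\x_* \in [-1,1]^p$ and all $\e$, the output of Algorithm \ref{alg} satisfies
\[\|\hat{\x}-\x_*\|_1 \leq C\Big(1+\frac{\Omega}{\sqrt{\beta}}\Big)\sigma_s(\x_*)+C\sqrt{s}\,\big(\|\e\|_2+\Omega p\delta\big).\]
\end{theorem}

The matrix $\bP$ cannot be omitted, on any graph.

\begin{proposition}\label{prop:iid}
Let $\A$ have i.i.d.\ $\N(0,1/n)$ entries, with $n \leq p/4$. With probability at least $1-2e^{-n/8}$, any decoder satisfying (\ref{eq:IO}) has $1+\Lambda \geq \frac{1}{8}\sqrt{p/n}$.
\end{proposition}

\begin{proof}
By standard Gaussian bounds, with this probability $\|\A\1\|_2 \leq 2\sqrt{p}$, and the first $4n$ columns of $\A$ have $n$-th singular value at least $1/2$. Hence some $\z$ supported on these columns has $\A\z=\A\1$ and $\|\z\|_1 \leq \sqrt{4n}\cdot 4\sqrt{p}$. Since $\sigma_s(\1)=0$, we must have $\Delta(\A\z)=\1$. Applying (\ref{eq:IO}) to $\z$ gives $p-\|\z\|_1 \leq \Lambda\|\z\|_1$.
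\end{proof}

\section{Lower bound for the line}\label{sec:lower}

Our main result shows that the loss $\sqrt{L}$ in Theorem \ref{thm:upper} is unavoidable.

\begin{theorem}\label{thm:lower}
Let $G$ be the line graph on $p$ vertices, let $3 \leq s \leq p$, and let $n=\beta sL$ with $\beta \geq 1$. Then
\[1+\Lambda_G(s,n) \geq \frac{c\sqrt{L}}{\beta\log(e\beta)}.\]
\end{theorem}

We deduce it from the following statement, in which the norm is arbitrary.

\begin{theorem}\label{thm:mart}
Let $\|\cdot\|$ be a norm on $\R^n$. Let $S_0,\ldots,S_J$ be a martingale taking finitely many values in its unit ball, with increments $d_j=S_j-S_{j-1}$. Suppose that $r>0$ and $100 \leq H \leq n$ satisfy
\begin{equation}\label{eq:smallball}
\P\big[\|d_j-v\| \leq r\big] \leq e^{-H} \quad \text{for all } v \in \R^n \text{ and } j=1,\ldots,J.
\end{equation}
Then
\[r \leq \frac{C}{\sqrt{J}}\cdot\frac{n}{H}\log\frac{en}{H}.\]
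\end{theorem}

\subsection{Reduction to martingales}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By decreasing $c$, we may assume $L \geq 800$. Let $(\A,\Delta)$ satisfy (\ref{eq:IO}). Define $\|v\|=\min\{\|\z\|_1:\A\z=v\}$ on the range of $\A$, and extend this to a norm on $\R^n$. The null space argument of \cite{CDD09} gives
\begin{equation}\label{eq:NSP}
\|\A\bu\| \geq \frac{\|\bu\|_1}{1+\Lambda} \quad \text{for all } \bu \in \Sigma_{2s}.
\end{equation}
Indeed, on the line we may write $\bu=\bu_1-\bu_2$ with $\bu_1,\bu_2 \in \Sigma_s$. If $\A\z=\A\bu$, then $\Delta(\A(\bu_2+\z))=\Delta(\A\bu_1)=\bu_1$. Applying (\ref{eq:IO}) to $\bu_2+\z$ yields $\|\bu-\z\|_1 \leq \Lambda\|\z\|_1$, and hence (\ref{eq:NSP}).

Let $t=\lfloor s/3\rfloor \geq s/5$ and $J=\lfloor \log_4(p/t)\rfloor$, so that $L/2 \leq J \leq L$. Take $t$ disjoint intervals of length $4^J$, and choose independently a uniform vertex $i_b$ in the $b$-th one. For $j=0,\ldots,J$, let $Q_{b,j}$ be its dyadic subinterval of length $2^{J-j}$ that contains $i_b$. Set
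\[\mu_{b,j}=\frac{\1_{Q_{b,j}}}{|Q_{b,j}|}, \qquad S_j=\frac{1}{t}\sum_{b=1}^t \A\mu_{b,j}.\]
Then $(S_j)$ is a martingale with $\|S_j\| \leq 1$. Its increment is $d_j=\A\w/t$, where $\w=\sum_b(\mu_{b,j}-\mu_{b,j-1})$. The $b$-th summand has $\ell_1$ norm 1, has at most three jumps, and is supported in $Q_{b,0}$.

Consider two outcomes in which $Q_{b,0}$ differs for at least $t/2$ indices $b$. The corresponding vectors satisfy $\|\w-\w'\|_1 \geq t$ and $\w-\w' \in \Sigma_{6t} \subseteq \Sigma_{2s}$. By (\ref{eq:NSP}), the two values of $d_j$ are at distance at least $1/(1+\Lambda)$. They cannot both lie in a ball of radius
\[r=\frac{1}{3(1+\Lambda)}.\]
Thus, if one outcome places $d_j$ in a given ball of radius $r$, any other such outcome shares more than $t/2$ of its intervals $Q_{b,0}$. These intervals are independent, and each is uniform over $2^J$ choices. The ball therefore has probability at most $2^t2^{-Jt/2} \leq e^{-Jt/4}$.

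So (\ref{eq:smallball}) holds with $H=Jt/4$. We have $H \geq 100$ and $sL/40 \leq H \leq n$. Theorem \ref{thm:mart} gives $r \lesssim \beta\log(e\beta)/\sqrt{L}$, as claimed.
\end{proof}

\subsection{Entropy and transport}

The idea for Theorem \ref{thm:mart} is to add to $(S_j)$ an independent Gaussian walk with steps of size about $r$. A single Gaussian step is too small to hide $d_j$. But if $r\sqrt{J}$ is large, the accumulated noise does hide $S_{j-1}$. The sum then gains more entropy per step than the Gaussian walk, and so must spread faster. This is impossible, because the two processes stay within distance 1 of each other.

We measure spread by optimal transport. Fix an inner product on $\R^n$, with norm $|\cdot|$ and standard Gaussian vector $Z$. Let $h(X)$ be the differential entropy of $X$ \emph{minus that of $Z$}, and let $h(\cdot \mid \cdot)$ be normalized likewise. Write $I(\cdot\,;\cdot)$ for mutual information. For square-integrable $X,Y$, define
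\[\W(X,Y)=\max \E\langle X,Y\rangle,\]
where the maximum is over all couplings of their laws.

Fathi \cite[Theorem 1.1]{Fat18} proved that if one of two laws $\mu,\nu$ on $\R^n$ is centered, then
\[W_2(\mu,\nu)^2 \leq 2\operatorname{KL}(\mu\|\gamma)+2\operatorname{KL}(\nu\|\gamma),\]
where $W_2$ is the quadratic Wasserstein distance and $\gamma$ is the law of $Z$. The relative entropy of $X$ with respect to $\gamma$ is $\frac{1}{2}(\E|X|^2-n)-h(X)$, so this reads $\W(X,Y) \geq n+h(X)+h(Y)$. Replacing $Y$ by $aY$ and optimizing over $a>0$, we obtain
\begin{equation}\label{eq:fathi}
\W(X,Y) \geq n\exp\Big(\frac{h(X)+h(Y)}{n}\Big) \geq n+h(X)+h(Y)
\end{equation}
whenever $X$ or $Y$ is centered.

The next lemma is a form of (\ref{eq:fathi}) for one martingale step. It is an equality for independent isotropic Gaussian vectors, and this sharpness is essential below. It plays the role of Krylov's determinant estimate for diffusions \cite{Kry80}. Related uses of $\W$ and of transport inequalities for continuous martingales appear in \cite{BBHK20,Leg26}.

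\begin{lemma}\label{lem:step}
Let $\Theta$ be a bounded random vector with finite entropy. Let the law of $(X,D)$ be a finite mixture of nondegenerate Gaussians on $\R^{2n}$, with $\E[D \mid X]=0$. Then
\[\W(\Theta,X+D)-\W(\Theta,X) \geq n\int_0^1 \lambda\exp\Big(\frac{h(\Theta)+2h(D \mid X)-h(X+\lambda D)}{n}\Big)d\lambda.\]
\end{lemma}

\begin{proof}
Let $F(\lambda)=\W(\Theta,X+\lambda D)$. By gluing, $F(\lambda)$ is the maximum of $\E\langle\Theta,X\rangle+\lambda\E\langle\Theta,D\rangle$ over couplings of $\Theta$ with the pair $(X,D)$. Hence $F$ is finite and convex, and for any maximizing coupling, $\E\langle\Theta,D\rangle$ is a subgradient at $\lambda$.

Fix $\lambda \in (0,1)$. Choose a maximizing coupling in which $\Theta$ is conditionally independent of $(X,D)$ given $X+\lambda D$. By data processing,
\[I(\Theta;X) \leq I(X+\lambda D;X)=h(X+\lambda D)-h(D \mid X)-n\log\lambda,\]
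which is finite. Therefore
\begin{equation}\label{eq:condent}
h(\Theta \mid X) \geq h(\Theta)+h(D \mid X)-h(X+\lambda D)+n\log\lambda.
\end{equation}

For almost every $x$, the conditional law of $(\Theta,D)$ given $X=x$ is an optimal coupling of its marginals. Otherwise we could replace these conditional laws by a measurable selection of optimal couplings \cite[Corollary 5.22]{Vil09}. This would preserve the laws of $(\Theta,X)$ and $(X,D)$ while increasing $\E\langle\Theta,D\rangle$, contradicting maximality.

Since $D$ is conditionally centered, we may apply (\ref{eq:fathi}) given $X=x$. Averaging over $x$ by Jensen's inequality,
\[\E\langle\Theta,D\rangle \geq n\exp\Big(\frac{h(\Theta \mid X)+h(D \mid X)}{n}\Big).\]
Substituting (\ref{eq:condent}) bounds $F'(\lambda)$ from below for almost every $\lambda$. Integration gives the result.
\end{proof}

We also need an inner product suited to the given norm. Let $K$ be the unit ball, $K^\circ$ its polar, and $\|\cdot\|_*$ the dual norm. Let $N(K_1,K_2)$ be the least number of translates of $K_2$ that cover $K_1$. We use two classical results, valid for every norm on $\R^n$.
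\begin{enumerate}
\item[(a)] There is an origin-symmetric ellipsoid $\cE$ such that $N(\cE,mK)$ and $N(\cE^\circ,mK^\circ)$ are at most $e^{C_2n/m}$ for all $m \geq 1$, where $C_2 \geq 1$ is universal. This is Pisier's regular version of Milman's ellipsoid \cite[Corollary 7.16]{Pis89}.
\item[(b)] If the space is within Banach--Mazur distance $D$ of Euclidean space, then some inner product satisfies $\E\|Z\|\cdot\E\|Z\|_* \leq Cn\log(1+D)$. This combines \cite{FT79} with Pisier's bound on the $K$-convexity constant; see \cite[Chapters 2 and 3]{Pis89}.
\end{enumerate}
The following lemma combines them by truncating $K$, as in Milman's isomorphic symmetrization.

\begin{lemma}\label{lem:position}
Let $r>0$ and $1 \leq \eta \leq n/100$. There is an inner product on $\R^n$ for which:
\begin{enumerate}
\item[(i)] Some union $B$ of at most $e^\eta$ translates of $rK$ satisfies $\P[Z \in B] \geq 3/4$.
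\item[(ii)] Some centered random vector $\Theta$ satisfies $\E|\Theta|^2=n$, $h(\Theta) \geq -2\eta$, and $\|\Theta\|_* \leq b$ almost surely, where
\[b \leq \frac{Cn}{r}\log\frac{en}{\eta}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\cE$ from (a), put $m=C_2n/\eta$, and define $K_1=(K \cap m\cE)+m^{-1}\cE$. Then
\[K_1 \subseteq K+m^{-1}\cE, \qquad K_1^\circ \subseteq (K \cap m\cE)^\circ \subseteq K^\circ+m^{-1}\cE^\circ.\]
Hence $N(K_1,2K) \leq e^\eta$ and $N(K_1^\circ,2K^\circ) \leq e^\eta$. These covering numbers do not depend on the inner product.

Since $m^{-1}\cE \subseteq K_1 \subseteq 2m\cE$, we may apply (b) to $K_1$ with $D=2m^2$. By Markov's inequality, there are $a_1,b_1>0$ with
\[\P[Z \in a_1K_1] \geq \tfrac{3}{4}, \qquad \P[Z \in b_1K_1^\circ] \geq \tfrac{3}{4}, \qquad a_1b_1 \leq Cn\log(en/\eta).\]
Rescaling the inner product changes $a_1$ and $b_1$ by reciprocal factors, so we may arrange $2a_1=r$. This proves (i).

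Some translate of $2b_1K^\circ$ has Gaussian measure at least $\frac{3}{4}e^{-\eta} \geq e^{-2\eta}$. By Anderson's inequality, so does $2b_1K^\circ$ itself. Let $\Theta_0$ be $Z$ conditioned on this symmetric set, and write $\E|\Theta_0|^2=n\rho^2$. Its relative entropy with respect to $\gamma$ is at most $2\eta$. For $\Theta=\Theta_0/\rho$, this says
\[n\Big(\frac{\rho^2-1}{2}-\log\rho\Big)+\big(-h(\Theta)\big) \leq 2\eta.\]
Both terms on the left are nonnegative, the second because $\E|\Theta|^2=n$. Hence $h(\Theta) \geq -2\eta$. Also $(\rho^2-1)/2-\log\rho \leq 1/50$, which forces $\rho \geq 1/2$. Thus (ii) holds with $b=4b_1$.
\end{proof}

\subsection{Proof of the martingale inequality}

\begin{proof}[Proof of Theorem \ref{thm:mart}]
Apply Lemma \ref{lem:position} with $\eta=H/100$. It suffices to show $b>\eta\sqrt{J}$, so suppose instead that $b \leq \eta\sqrt{J}$.

Let $Y$ take finitely many values in $K$, independently of $Z$, and let $T \geq \sqrt{J}$. Under any coupling, $\E\langle\Theta,Y\rangle \leq b$, and $\E\langle\Theta,Z\rangle \leq n$ by Cauchy--Schwarz. Thus
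\begin{equation}\label{eq:Wupper}
\W(\Theta,Y+TZ) \leq b+nT.
\end{equation}
Combining this with (\ref{eq:fathi}),
\begin{equation}\label{eq:hide}
I(Y;Y+TZ)=h(Y/T+Z) \leq \W(\Theta,Y/T+Z)-n-h(\Theta) \leq \frac{b}{T}+2\eta \leq 3\eta.
\end{equation}

Let $Z_0,\ldots,Z_J$ be independent standard Gaussian vectors, independent of the martingale. Define
\[X_j=S_j+\sqrt{J}Z_0+Z_1+\cdots+Z_j, \qquad D_j=X_j-X_{j-1}=d_j+Z_j.\]
Each pair $(X_{j-1},D_j)$ satisfies the conditions of Lemma \ref{lem:step}. We bound the two entropies that appear there.

First, $S_{j-1}+\lambda d_j \in K$ for $\lambda \in [0,1]$, by convexity. So (\ref{eq:hide}) gives
\begin{equation}\label{eq:ent1}
h(X_{j-1}+\lambda D_j) \leq n\log\sqrt{J+j-1+\lambda^2}+3\eta.
\end{equation}

Second, consider the event $\{D_j-d_j \in B\}$. Under the joint law of $(d_j,D_j)$, it has probability at least $3/4$. Under the product of the marginals, it has probability at most $e^{\eta-H}=e^{-99\eta}$, by (\ref{eq:smallball}) and a union bound. Data processing for relative entropy yields
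\[I(d_j;D_j) \geq \tfrac{3}{4}\cdot 99\eta-\log 2 \geq 73\eta.\]
On the other hand, $I(d_j;X_{j-1}) \leq I(S_{j-1};X_{j-1}) \leq 3\eta$ by (\ref{eq:hide}). Since $h(D_j \mid X_{j-1},d_j)=h(Z_j)=0$, the chain rule gives
\begin{equation}\label{eq:ent2}
h(D_j \mid X_{j-1})=I(d_j;D_j \mid X_{j-1}) \geq I(d_j;D_j)-I(d_j;X_{j-1}) \geq 70\eta.
\end{equation}

Insert (\ref{eq:ent1}), (\ref{eq:ent2}) and $h(\Theta) \geq -2\eta$ into Lemma \ref{lem:step}. This gives
\begin{align*}
\W(\Theta,X_j)-\W(\Theta,X_{j-1}) &\geq ne^{135\eta/n}\int_0^1\frac{\lambda\,d\lambda}{\sqrt{J+j-1+\lambda^2}}\\
&\geq (n+135\eta)\big(\sqrt{J+j}-\sqrt{J+j-1}\big).
\end{align*}
Since $h(X_0/\sqrt{J}) \geq 0$, (\ref{eq:fathi}) also gives $\W(\Theta,X_0) \geq (n-2\eta)\sqrt{J}$. Summing over $j$,
\[\W(\Theta,X_J) \geq n\sqrt{2J}+\big(135(\sqrt{2}-1)-2\big)\eta\sqrt{J} \geq n\sqrt{2J}+50\eta\sqrt{J}.\]
But (\ref{eq:Wupper}) with $T=\sqrt{2J}$ gives $\W(\Theta,X_J) \leq n\sqrt{2J}+\eta\sqrt{J}$. This contradiction completes the proof.
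\end{proof}

\section{Conclusion}

With order $s\log(ep/s)$ measurements, exactly gradient-sparse signals can be recovered on every graph. The accuracy attainable for other signals depends on the graph. The best $\ell_1$ approximation factor is bounded on lattices of dimension at least two, and has order $\sqrt{\log(ep/s)}$ on the line. The reason is that an interval has at most two boundary edges at any length, so on the line all $\log(p/s)$ scales need equal attention. In higher dimensions, a large piece has a long boundary, and the coarse scales can be given summable weights.

We have not determined the full trade-off between $\Lambda$ and $n$. For a bounded factor on the line, Theorem \ref{thm:lower} shows that order $sL^{3/2}/\log L$ measurements are necessary as $L \to \infty$, and Theorem \ref{thm:upper} shows that order $sL^2$ suffice. The correct exponent between $3/2$ and $2$ remains open.

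\appendix

\section{Proof of the algorithmic guarantee}\label{app:alg}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Write $\sigma=\sigma_s(\x_*) \leq p$. Clipping creates no new edge differences, so $\sigma$ is attained by some $\bu_* \in \Sigma_s \cap [-1,1]^p$. Let $\bar{\bu},\bar{\x}$ be the entrywise roundings of $\bu_*,\x_*$ to $\delta\Z$, and put $\bar{\z}=\bar{\x}-\bar{\bu}$. Then $\bar{\bu} \in \Sigma_s$ and $\|\bar{\z}\|_1 \leq \sigma+p\delta$. Consider the run in which $\sigma+p\delta \leq \tau<2(\sigma+p\delta)$, so that $(\bar{\bu},\bar{\z}) \in \mathcal{M}_\tau$. Since $\theta \lesssim \Omega$, applying (\ref{eq:RIP}) with $\bv=\0$ shows that $\bar{\e}=\y-\A\bar{\x}$ satisfies $\|\bar{\e}\|_2 \leq \|\e\|_2+C\Omega p\delta$.

Set
\[\br_k=\bP(\bu_k+\z_k-\bar{\x}), \qquad \rho_k=\max(\|\br_k\|_2,\,2\theta\tau).\]
The vectors $\br_k/\rho_k$ and $(\br_{k+1}/\rho_{k+1} \pm \br_k/\rho_k)/2$ all have the form $\bP(\bv+\w)$ in (\ref{eq:RIP}), with the maximum on its right side at most 1. So $\bG$ changes their squared norms by at most $1/8$. By polarization,
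\[|\langle \br_{k+1},(\I-\bG^\T\bG)\br_k\rangle| \leq \rho_k\rho_{k+1}/4, \qquad \|\bG\br_k\|_2 \leq 3\rho_k/2.\]
We have $\ba_{k+1}-\bP\bar{\x}=(\I-\bG^\T\bG)\br_k+\bG^\T\bar{\e}$. Comparing the minimizer in line 5 with $(\bar{\bu},\bar{\z})$,
\[\|\br_{k+1}\|_2^2 \leq 2\langle \br_{k+1},\ba_{k+1}-\bP\bar{\x}\rangle \leq \rho_{k+1}\big(\rho_k/2+3\|\bar{\e}\|_2\big).\]
Hence $\rho_{k+1} \leq \max(2\theta\tau,\ \rho_k/2+3\|\bar{\e}\|_2)$. As $\|\br_0\|_2 \leq \Omega p$, induction gives
\[\rho_k \leq 2^{-k}\Omega p+2\theta\tau+6\|\bar{\e}\|_2.\]
The pair stored by this run has score at most
\[\theta\tau+\|\bar{\e}\|_2+3\rho_{k_*}/2 \lesssim \theta\sigma+\|\e\|_2+\Omega p\delta.\]
The selected pair has a score no larger than this, and (\ref{eq:stable}) concludes the proof.
\end{proof}

\section{Proofs of the design properties}\label{app:designs}

\begin{proof}[Proof of Proposition \ref{prop:designs}]
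\emph{Path design.} The depth-first tour crosses each tree edge twice, so $\Sigma_s \subseteq \U$. Each column of $\bP$ has squared norm $\lceil \log_2(p/s)\rceil+1 \leq 2L$. Condition (ii) follows by listing the positions of the changes.

For (iii), let $\bv \in \U-\U$. Cut the list wherever $\bv$ changes, and also between the top-level cells, of which there are at most $s$. This gives at most $5s$ intervals on which $\bv$ is constant. An interval of length $\ell$, with $2^{j+1}-1 \leq \ell<2^{j+2}-1$, contains a cell of length $2^j>\ell/4$. Choose one such cell in each interval. Let $c_Q$ be the sign of $\bv$ on each chosen cell, and 0 for all other cells. Then $\|\bc\|_2^2 \leq 5s$, and the other two requirements hold because the chosen cells are disjoint.

\smallskip
\emph{Lattice design.} Each column has squared norm at most $1+\pi^2/6<3$. An extension of cost at most $24s$ differs from its parent value on at most $24s$ of the at most $2p$ cubes. Listing these cubes gives (ii).

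To show $\Sigma_s \subseteq \U$, extend $\bu \in \Sigma_s$ by letting $t_Q$ be a most frequent value of $\bu$ on $Q$. Fix a cube $Q'$ of side $\ell=2^{j+1}$. Suppose that $\bu$ changes across $k$ edges inside $Q'$, and differs from $t_{Q'}$ at $m$ vertices of $Q'$. At least $\ell^dm$ ordered pairs of vertices of $Q'$ carry different values. Join each pair by the lattice path that adjusts the coordinates in order. Each edge lies on at most $\ell^{d+1}/2$ such paths, so $m \leq \ell k/2=2^jk$.

A child $Q$ with $t_Q \neq t_{Q'}$ contributes at least $2^{jd}/2$ to $m$. Summing over $Q'$, the number of such children of side $2^j$ is at most $2^{1+j-jd}s \leq 2^{1-j}s$. The cost of the extension is therefore at most
\[2s\sum_{j \geq 0}(j+1)^22^{-j}=24s.\]

For (iii), any $\bv \in \U-\U$ has an extension $(t_Q)$ of cost at most $48s$. Set $c_V=\sign(t_V)$, and $c_Q=(\sign(t_Q)-\sign(t_{Q'}))/\omega_Q$ for $Q \neq V$. Then $\|\bc\|_2^2 \leq 192s+1$, and $\bP^\T\bc=\sign(\bv)$ by telescoping.

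\smallskip
\emph{Resistance design.} Condition (ii) holds because $\Sigma_s$ lies in the model of the path design. The effective resistance between $i$ and $i'$ is $\|(\nabla^\dagger)^\T(\1_{\{i\}}-\1_{\{i'\}})\|_2^2$, and $(\nabla^\dagger)^\T\1=\0$. Averaging over $i'$ gives $\|(\nabla^\dagger)^\T\1_{\{i\}}\|_2^2 \leq R_G$, which proves (i). For (iii), let $\mathbf{f}=\sign(\bv) \in \Sigma_{2s}$ have mean entry $\bar{f}$, and take $\bc=(\nabla\mathbf{f},\bar{f})$. Then $\|\bc\|_2^2 \leq 8s+1$ and $\bP^\T\bc=\nabla^\dagger\nabla\mathbf{f}+\bar{f}\1=\mathbf{f}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:RIP}]
By homogeneity, it suffices to show that $\bG$ changes norms by at most $1/24$ on the symmetric set
\[\mathcal{S}=\big\{\bP(\bv+\w):\ \bv \in \U+\U+\U+\U,\ \theta\|\w\|_1 \leq 1,\ \|\bP(\bv+\w)\|_2 \leq 1\big\}.\]
Let $\g$ be standard Gaussian, and let $w(\mathcal{S})=\E\sup_{\ba \in \mathcal{S}}\langle\g,\ba\rangle$. For any symmetric subset of the unit ball, the matrix deviation inequality \cite{LMPV17} states that with probability at least $1-2e^{-t^2}$,
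\begin{equation}\label{eq:dev}
\sup_{\ba \in \mathcal{S}}\big|\|\bG\ba\|_2-\|\ba\|_2\big| \leq C\,\frac{w(\mathcal{S})+t}{\sqrt{n}}.
\end{equation}

To bound $w(\mathcal{S})$, write $\w=\w'+\w''$, where $\w'$ keeps the $s$ entries of largest magnitude. Then $\|\w''\|_1 \leq 1/\theta$ and $\|\w''\|_\infty \leq 1/(\theta s)$. By condition (ii), $\bP(\bv+\w')$ lies in one of at most $e^{CsL}$ fixed subspaces of dimension at most $Cs$. Fix one of them, with orthogonal projection $\Pi$, and put $\xi=\bP^\T(\I-\Pi)\g$. For the corresponding points $\ba \in \mathcal{S}$,
\[\langle\g,\ba\rangle=\langle\Pi\g,\ba\rangle+\langle\xi,\w''\rangle \leq \|\Pi\g\|_2+M/\theta,\]
where $M$ is the average of the $s$ largest values of $|\xi_i|$. Each $\xi_i$ is a centered Gaussian with variance at most $\Omega^2$. By Jensen's inequality,
\[\exp\Big(\frac{(\E M)^2}{4\Omega^2}\Big) \leq \frac{1}{s}\sum_{i=1}^p\E\exp\Big(\frac{\xi_i^2}{4\Omega^2}\Big) \leq \frac{\sqrt{2}\,p}{s},\]
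so $\E M \leq 2\Omega\sqrt{L}$.

The supremum associated with each subspace is a 1-Lipschitz function of $\g$. By Gaussian concentration, maximizing over the subspaces adds at most $C\sqrt{sL}$ to the expectation. Since $\theta \geq C_1\Omega\sqrt{L/n}$,
\[w(\mathcal{S}) \leq C\sqrt{sL}+\frac{2\Omega\sqrt{L}}{\theta} \leq \Big(\frac{C}{\sqrt{\beta}}+\frac{2}{C_1}\Big)\sqrt{n}.\]
Taking $C_1$ large, and $t$ a small multiple of $\sqrt{n}$ in (\ref{eq:dev}), proves (\ref{eq:RIP}).
\end{proof}

\end{document}
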